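\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\MSE}{\mathbf{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\pi}}
\newcommand{\Scheme}{\ensuremath{\mathcal{M}(\pi,P)}}

\title{Mean squared error reduction of look-ahead estimators:\\
a short proof by $\ell^1$ contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $k$-step look-ahead estimator of the invariant distribution of a Markov chain is the image of the empirical measure under the $k$-th power of the kernel.
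For uniformly ergodic chains on a countable set, Aza\"{\i}s, Henry and P\'echoux proved that the first step never increases the asymptotic mean squared error, that no step does if the kernel is reversible, and that the second step can do so otherwise.
We give a short proof of the whole theorem under the same assumptions.
The error is an average of squared $\ell^2$ norms of vectors on which the first step acts by moving one unit of mass from one state to another.
For a move of this kind, the $\ell^2$ inequality can be read off from the fact that a Markov kernel contracts the $\ell^1$ norm.
No hitting times and no operator theory are needed.
\end{abstract}

\begin{center}\small\textbf{AI Disclosure}\end{center}
\begin{quotation}\small
This note, including its proofs, was written by an AI system.
\end{quotation}

{\footnotesize\tableofcontents}

\section{Introduction}

\subsection{Problem formulation}

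Let $X_1,\dots,X_n$ be a stationary trajectory of a Markov chain with kernel $P$ on a countable set $\X$.
Its invariant distribution $\pi$ is usually estimated by
\[
  \widehat{\pi}_n^{\,0}=\frac1n\sum_{i=1}^n\delta_{X_i}.
\]
This estimator makes no use of $P$.
When $P$ is known, one may hope for an estimator $\tilde\pi_n$ with a smaller mean squared error
$\MSE(\tilde\pi_n)=\E\big[\|\tilde\pi_n-\pi\|_2^2\big]$, at least for large $n$.

\subsection{Look-ahead estimation}

Since $\pi P=\pi$, natural candidates are the look-ahead estimators
$\widehat{\pi}_n^{\,k}=\widehat{\pi}_n^{\,0}P^k$, see~\cite{HG,MW}.
For reversible kernels, McKeague and Wefelmeyer~\cite{MW} showed that replacing a function $f$ by $P^kf$ does not increase the asymptotic variance of its ergodic average.
Aza\"{\i}s, Henry and P\'echoux~\cite[Theorem~2.6]{AHP} discovered that, for the estimation of $\pi$ itself, reversibility is not needed at the first step, although the second step may then be harmful.
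Their result is restated below as Theorem~\ref{thm:main}.

The only earlier proof known to us is the original one~\cite[Appendix~A.4]{AHP}, which takes about seven pages.
For the first step, it converts the variances into mean hitting times, transforms the resulting sum by means of the adjoint kernel, symmetrises it, and concludes by comparing commute times with return times.
For reversible kernels, it uses the fundamental operator on $L^2(\pi)$, a bivariate central limit theorem, trace class operators and operator square roots.

\subsection{Contribution}

Our main contribution is an elementary proof of the one-step inequality.
It has two ingredients.
\begin{itemize}
\item The asymptotic error of $\widehat{\pi}_n^{\,k}$ is an average, over pairs of states $(y,z)$, of $\frac12\|D_k^{y,z}\|_2^2$, where $D_k^{y,z}=\sum_{i\ge k}(\delta_y-\delta_z)P^i$.
The weights do not depend on $k$ (Lemma~\ref{lem:pairs}).
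This is a rewriting of the classical expression of an asymptotic variance through the Poisson equation, see~\cite[Section~21.2]{DMPS} or~\cite[equation~(1.3)]{DJLV}.

\item One has $\|D_1^{y,z}\|_2\le\|D_0^{y,z}\|_2$ for each pair (Lemma~\ref{lem:transfer}).
The reason is that $D_1^{y,z}$ is obtained from $D_0^{y,z}$ in two ways: by applying $P$, which contracts the $\ell^1$ norm, and by moving a unit mass from $y$ to $z$.
A move that strictly lowers the $\ell^1$ norm brings the two coordinates closer together, and so lowers the $\ell^2$ norm as well.
A discount factor supplies the strictness.
Equalising moves of this kind are the ``Robin Hood'' transfers of majorisation theory~\cite[Chapter~1]{MOA}.
\end{itemize}

The other two assertions take a few lines each, and their ideas are not ours.
The reversible case is the variance comparison of~\cite{MW}, applied one coordinate at a time; we reprove it directly.
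The counterexample is the three-state cycle of~\cite{AHP}, with a different holding probability, and Lemma~\ref{lem:pairs} allows us to check it by hand.

Section~\ref{sec:mse} contains the statements and Appendix~\ref{app} the proofs.
None of the works cited above is used in the proofs.

\section{Mean squared error of look-ahead estimators}
\label{sec:mse}

\subsection{Framework and asymptotic variances}

We write $P(x|y)$ for the probability of a step from $y$ to $x$.
As in~\cite{AHP}, the kernel is irreducible, aperiodic, positive recurrent and uniformly ergodic.
Thus there are $C>0$ and $\rho\in\,]0,1[$ such that
\begin{equation}\label{eq:ergodic}
  \forall y\in\X,\ \forall i\ge0,\qquad \|\delta_yP^i-\pi\|_1\le C\rho^i.
\end{equation}
Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are the unweighted norms of $\ell^1(\X)$ and $\ell^2(\X)$.
For bounded functions we set $\ip{f}{g}=\pi(fg)$.
The label \Scheme{} marks statements about a stationary chain with kernel $P$.

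For $x\in\X$ and $i\ge0$, let
\[
  f_i^x(y)=P^i(x|y)-\pi(x),
  \qquad\text{so that}\qquad
  \pi(f_i^x)=0\quad\text{and}\quad Pf_i^x=f_{i+1}^x.
\]
The error $\widehat{\pi}_n^{\,k}(x)-\pi(x)$ is the average of $f_k^x$ along the trajectory.
Its asymptotic variance, as given in~\cite[equation~(6)]{AHP}, and the total asymptotic variance are
\begin{equation}\label{eq:sigma}
  \sigma_k^2(x)=\ip{f_k^x}{f_k^x}+2\sum_{i>k}\ip{f_k^x}{f_i^x},
  \qquad
  V_k=\sum_{x\in\X}\sigma_k^2(x).
\end{equation}
Since $|f_k^x|\le1$, the bound~\eqref{eq:ergodic} gives $\sum_x|\ip{f_k^x}{f_i^x}|\le C\rho^i$.
The double series defining $V_k$ therefore converges absolutely and, by dominated convergence,
\[
  n\,\MSE\big(\widehat{\pi}_n^{\,k}\big)
  =\sum_{x\in\X}\Big\{\ip{f_k^x}{f_k^x}
   +2\sum_{i=1}^{n-1}\Big(1-\frac in\Big)\ip{f_k^x}{f_{k+i}^x}\Big\}
  \xrightarrow[n\to\infty]{}V_k.
\]
Hence $V_k$ is the asymptotic mean squared error of $\widehat{\pi}_n^{\,k}$.

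\subsection{Comparison of the estimators from stationary data}

For $y,z\in\X$ and $k\ge0$, define the row vector
\[
  D_k^{y,z}=\sum_{i\ge k}(\delta_y-\delta_z)P^i.
\]
By~\eqref{eq:ergodic}, this series converges absolutely in $\ell^1(\X)$.
The first lemma expresses $V_k$ through these vectors.

\begin{lemma}[\Scheme]\label{lem:pairs}
Let $X$ have distribution $\pi$ and, given $X$, let $Y$ and $Z$ be independent with distribution $P(\cdot|X)$.
For every $k\ge0$,
\[
  V_k=\frac12\,\E\Big[\big\|D_k^{Y,Z}\big\|_2^2\Big].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pairs}.
\end{proof}

The second lemma says that the first step is favourable for each pair of states separately.

\begin{lemma}\label{lem:transfer}
For all $y,z\in\X$, one has $\|D_1^{y,z}\|_2\le\|D_0^{y,z}\|_2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

Together, they give the first assertion of~\cite[Theorem~2.6]{AHP}, which we now state in full.

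\begin{theorem}[\Scheme]\label{thm:main}
The asymptotic mean squared errors $V_k=\sum_{x\in\X}\sigma_k^2(x)$ have the following properties.
\begin{enumerate}
\item[(i)] $V_1\le V_0$.
\item[(ii)] If $P$ is reversible, then $V_{k+1}\le V_k$ for every $k\ge0$.
\item[(iii)] For some non-reversible kernel $P$, one has $V_2>V_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Set $\Omega(y,z)=D_0^{y,z}(y)-D_0^{y,z}(z)$.
The proof of (i) shows that
\[
  V_0-V_1=\E\big[(\Omega(Y,Z)-1)\mathbf{1}_{\{Y\ne Z\}}\big]
  \qquad\text{and}\qquad
  \Omega(y,z)\ge1\quad\text{for }y\ne z.
\]
For finite chains, $\Omega$ is the resistance distance of Choi, which can be written in terms of mean hitting times~\cite[Proposition~1.1]{Choi}.
In that form, both relations appear at the end of the one-step argument of~\cite{AHP}.
What is new here is the way in which each of them is obtained.
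\end{remark}

\begin{remark}
The argument also shows what is special about the first step.
The increment $D_k^{y,z}-D_{k+1}^{y,z}=(\delta_y-\delta_z)P^k$ involves at most two coordinates when $k=0$.
For $k\ge1$ it may involve more, and the $\ell^1$ contraction then no longer forces an $\ell^2$ inequality.
The vectors in~\eqref{eq:example} below are an instance: they have the same $\ell^1$ norm, but the second has the larger $\ell^2$ norm.
\end{remark}

\appendix

\section{Proofs of Section~\ref{sec:mse}}
\label{app}

\subsection{Proof of Lemma~\ref{lem:pairs}}
\label{app:pairs}

Fix $x\in\X$ and let $g=\sum_{i\ge k}f_i^x$.
By~\eqref{eq:ergodic}, the series converges uniformly, so $g$ is bounded and $Pg=\sum_{i>k}f_i^x=g-f_k^x$.
Therefore~\eqref{eq:sigma} reads
\[
  \sigma_k^2(x)=\ip{g-Pg}{g+Pg}
  =\pi(g^2)-\pi\big((Pg)^2\big)
  =\frac12\,\E\big[(g(Y)-g(Z))^2\big].
\]
The last equality holds because $Y$ and $Z$ have distribution $\pi$ and $\E[g(Y)g(Z)\mid X]=(Pg(X))^2$.
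Finally, $g(y)-g(z)=D_k^{y,z}(x)$, and it remains to sum these non-negative quantities over~$x$.
\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

Both vectors vanish if $y=z$, so assume that $y\ne z$ and write $D_k=D_k^{y,z}$.
For $\beta\in\,]0,1[$, the vector $u=\sum_{i\ge0}\beta^i(\delta_y-\delta_z)P^i$ belongs to $\ell^1(\X)$ and satisfies
\[
  u-\delta_y+\delta_z=\beta\,uP.
\]
In particular $u\ne0$.
The triangle inequality gives $\|uP\|_1\le\|u\|_1$, whence $\|u-\delta_y+\delta_z\|_1<\|u\|_1$.
All coordinates other than $y$ and $z$ cancel from this inequality, which leaves
\[
  |u(z)+1|-|u(z)|<|u(y)|-|u(y)-1|.
\]
As $t\mapsto|t|-|t-1|$ is non-decreasing, this forces $u(z)+1<u(y)$.
When $\beta\uparrow1$, the vector $u$ tends to $D_0$ by dominated convergence, so $D_0(z)+1\le D_0(y)$.
Since $D_1=D_0-\delta_y+\delta_z$, we conclude that
\[
  \|D_0\|_2^2-\|D_1\|_2^2=2\big(D_0(y)-D_0(z)-1\big)\ge0,
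\]
as required.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsubsection{The first step for a general kernel}

By Lemmas~\ref{lem:pairs} and~\ref{lem:transfer},
\[
  V_1=\tfrac12\,\E\big[\|D_1^{Y,Z}\|_2^2\big]
  \le\tfrac12\,\E\big[\|D_0^{Y,Z}\|_2^2\big]=V_0.
\]

\subsubsection{All steps for a reversible kernel}

Fix $x\in\X$ and set $c_i=\ip{f_0^x}{f_i^x}$.
Detailed balance gives $\ip{Pf}{g}=\ip{f}{Pg}$ for bounded $f$ and $g$, so $\ip{f_i^x}{f_j^x}=c_{i+j}$.
Thus~\eqref{eq:sigma} becomes $\sigma_k^2(x)=c_{2k}+2\sum_{i>2k}c_i$, and
\[
  \sigma_k^2(x)-\sigma_{k+1}^2(x)
  =c_{2k}+2c_{2k+1}+c_{2k+2}
  =\pi\big((f_k^x+f_{k+1}^x)^2\big)\ge0.
\]
Summing over $x$ proves (ii).

\subsubsection{A counterexample at the second step}

On $\X=\{1,2,3\}$, take
\[
  P=\begin{pmatrix}0&1&0\\0&1/4&3/4\\1&0&0\end{pmatrix},
  \qquad \pi=\frac1{10}\,(3,4,3).
\]
This finite chain is irreducible and aperiodic, hence uniformly ergodic.
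It is not reversible, because $P(2|1)>0=P(1|2)$.

In Lemma~\ref{lem:pairs}, one has $Y\ne Z$ exactly when $X=2$ and $\{Y,Z\}=\{2,3\}$.
This event has probability $\frac4{10}\cdot2\cdot\frac14\cdot\frac34=\frac3{20}$, so $V_k=\frac3{40}\|D_k^{2,3}\|_2^2$.
Since $\delta_2-\delta_3=\frac43(\delta_2-\delta_2P)$, the series defining $D_k^{2,3}$ telescopes to $\frac43(\delta_2P^k-\pi)$.
In particular,
\begin{equation}\label{eq:example}
  D_1^{2,3}=\frac1{20}\,(-8,-4,12),
  \qquad
  D_2^{2,3}=D_1^{2,3}P=\frac1{20}\,(12,-9,-3).
\end{equation}
The squared $\ell^2$ norms of these vectors are $224/400$ and $234/400$.
Hence $V_2>V_1$, which proves (iii).
\qed

\end{document}
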